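# Gradual Policy Transparency: A Finite-Horizon Folk Theorem Above the Leader Values for Generic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Policy Transparency Games of Nguyen et al. (2026), players who all publish their mixed actions obtain only a Nash equilibrium. The usual way to do better is to let policies read one another. We show that unconditional statements often suffice. In our model, a policy maps a payoff-irrelevant public context to a mixed action. Over finitely many simultaneous rounds, each player publishes binding convex constraints on her own policy.

In generic $n$-player games, every feasible payoff strictly above the sole-leader values is within $\varepsilon$ of an *exact* subgame-perfect equilibrium payoff, using $O(\log(1/\varepsilon))$ rounds and $O(\varepsilon^{-2})$ contexts. For two-player games outside an explicit class of donation games, and under an interiority condition, we determine the limit set of pure equilibrium payoffs. In every non-additive Prisoner's Dilemma with efficient cooperation, one public coin suffices, and the least equilibrium defection rate after $K$ rounds is $e^{-\Theta(K)}$. Without the coin, or with additive payoffs, every equilibrium ends in defection.

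## 1 Introduction

What can algorithmic agents gain by being transparent to each other? Nguyen et al. (2026) model transparency as commitment to a mixed action. A sole transparent player then becomes a Stackelberg leader, but mutual transparency reproduces simultaneous play. They leave open policy-function transparency and continuous degrees of transparency. At the other extreme, programs that inspect each other's code support a folk theorem.

Disclosure in practice lies between these extremes. A firm may certify that its pricing system meets one benchmark, and later that it meets another. Such statements constrain the firm's own policy and never mention a competitor. They seem unable to resolve a social dilemma in finitely many steps: nobody wants to make the last costly promise, and backward induction should then remove the earlier ones.

We show that this reasoning generically fails once a statement can link two contexts. A player can restrict herself to a segment of policies that all give her the same payoff but give another player different payoffs. Her final choice from the segment acts as a small escrow. The escrow pays for the last promise, and each promise pays for a geometrically larger one before it. No transfers, repeated play or conditional programs are used.

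### 1.1 Related Work

**Conditional Commitment.** Tennenholtz (2004) and Kalai et al. (2010) prove folk theorems for commitments that depend on the other players' commitments. Duclaux et al. (2026) let programs condition on partial information about each other. Our policies receive no information about opponents.

**Commitment to Sets.** Ruling out one's own actions before play is studied by Renou (2009), Bade et al. (2009), and Dutta and Ishii (2016). In the one-dimensional setting of Bade et al., extra rounds add nothing. The closest work is Deng and Conitzer (2017), where two players alternately remove mixed strategies. Their folk theorem is approximate and uses security-level threats, which need not be credible. We borrow the idea of shrinking sets of mixed strategies, add a public context, and require exact subgame perfection at a fixed finite horizon.

**Gradualism and Deposits.** Dividing a concession into small steps goes back to Schelling (1960). Lockwood and Thomas (2002) analyze it with an infinite horizon. Geffner et al. (2025) obtain subgame-perfect efficiency from side payments capped in each round, and Salizzoni et al. (2026) use refundable deposits in finitely repeated games. We have neither payments nor caps on deviations.

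**Techniques.** Using terminal multiplicity to stop unraveling is the idea of Benoît and Krishna (1985). Here the players create that multiplicity themselves, even when they have strictly dominant actions. The construction is related to engineered indifference (Ely and Välimäki, 2002) and to linked decisions (Jackson and Sonnenschein, 2007). For two players, Lemma 1 recovers the comparison of Nash and leader payoffs of von Stengel and Zamir (2010).

### 1.2 Contributions

First, we prove a finite-horizon folk theorem above the leader values for generic games (Theorem 1). In the language of Nguyen et al., a feasible payoff can be approached whenever each player's gain over Nash exceeds her leader wedge. To our knowledge, this is the first exact subgame-perfect folk theorem for a one-shot game preceded by finitely many unconditional restrictions and no payments.

Second, for two-player non-donation games satisfying an interiority condition, we characterize the limit of the pure equilibrium payoffs (Theorem 2). If either player may speak first, the pessimistic leader values are the exact floor. For non-additive two-player games, the folk theorem holds whichever Nash equilibrium is selected after a deviation (Theorem 3).

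Third, we prove matching bounds on the number of rounds in non-additive Prisoner's Dilemmas with efficient cooperation (Theorem 4). Both non-additivity and the linking of contexts are necessary there (Proposition 1).

### 1.3 Paper Organization

Section 2 defines the model. Section 3 states the general results, Section 4 treats round complexity, and Section 5 gives examples and limits. Appendix A contains the full proofs.

## 2 Model and Preliminaries

### 2.1 Base Games

Let $G$ have $n\ge2$ players, finite action sets $S_i$ and payoffs $u_i$. Its feasible set is $\mathcal F=\operatorname{conv}\{u(s)\}$.

The *leader value* $L_i$ is the maximum of $u_i(\sigma)$ over mixed profiles in which every $j\ne i$ best responds. For two players, the *pessimistic leader value* is
$$L_i^-=\sup_{\sigma_i}\ \min_{\sigma_j\in BR_j(\sigma_i)}u_i(\sigma)\le L_i .$$
The two values agree in generic two-player games (von Stengel and Zamir, 2010).

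### 2.2 Gradual Transparency Games

A *context* is drawn uniformly from a set $\Omega$ of size $M$. It does not enter payoffs. A *policy* is an element $\pi_i\in\Pi_i=\Delta(S_i)^\Omega$. Total and expected payoffs are
$$U_i(\pi)=\sum_{\omega\in\Omega}u_i(\pi(\omega)),\qquad u_i(\pi)=U_i(\pi)/M .$$

**Definition 1 (Gradual Transparency Game).** *The game $\Gamma(K,M)$ starts from $C_i^0=\Pi_i$. In each round $k=1,\dots,K$, the players simultaneously and publicly announce nonempty compact convex sets $C_i^k\subseteq C_i^{k-1}$. They then simultaneously choose policies $\pi_i\in C_i^K$. Finally the context is drawn and $G$ is played once.*

*The head-start game $\Gamma^i(K,M)$ has one extra initial round in which only player $i$ announces.*

Announcing a singleton is full transparency, and keeping $\Pi_i$ is opacity. For a profile of sets $C$, the *restricted game* is the simultaneous game with strategy sets $C_i$ and payoffs $U_i$. Its set of Nash equilibria $NE(C)$ is nonempty by Kakutani's theorem.

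### 2.3 Equilibrium Concepts

"Equilibrium" means exact subgame-perfect equilibrium, where players may use finitely supported lotteries at each move. It is *pure* if announcements and final policies are chosen deterministically. Policies themselves may prescribe mixed actions. Let $W(K,M)$ and $W^i(K,M)$ be the sets of pure equilibrium payoffs of $\Gamma$ and $\Gamma^i$.

### 2.4 Standing Assumptions

**Assumption 1 (SA1: Normalization).** *Payoffs are common knowledge and lie in $[0,1]$.* This is assumed throughout.

Call $j\neq i$ a *custodian* for $i$ if there is no $\alpha\in\mathbb R$ such that $u_i-\alpha u_j$ is independent of $s_j$.

**Assumption 2 (SA2: Custodians).** *Every player has a custodian.* This is assumed only where stated.

If every player has at least two actions, failure of (SA2) forces a $2\times2$ determinant of payoff differences to vanish. So (SA2) holds outside a closed set of measure zero.

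The main exceptions are *donation games*, which have the form
$$u_i(s)=p_i(s_i)+\sum_{j\ne i}\alpha_{ij}\,p_j(s_j)+c_i$$
for some functions $p_i$ and constants $\alpha_{ij},c_i$.

## 3 The Folk Theorem and Its Converse

### 3.1 Payoffs Above the Leader Values

**Theorem 1 (Folk Theorem for Gradual Transparency).** *Under (SA2) there is $\delta=\delta(G)\in(0,1]$ with the following property. Let $w\in\mathcal F$ satisfy $w_i\ge L_i+2\gamma$ for all $i$, and let $0<\varepsilon\le\gamma$. If*
$$K\ge 4+\left\lceil\frac{\log(16/(\varepsilon\delta))}{\log(1+\gamma)}\right\rceil \tag{1}$$
*and $M\ge 40n/(\varepsilon^2\delta)$, then $\Gamma(K,M)$ has a pure equilibrium whose payoff is within $\varepsilon$ of $w$ in every coordinate.*

*Proof Sketch.* The first round builds escrows on a small fraction of the contexts. The players then commit to the target on the other contexts, in batches of geometrically decreasing size. A deviator can exploit the current batch. She forfeits her escrow and gets at most $L_i$ in each context that remains open. See Appendix A.4. □

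### 3.2 Two-Player Characterization

A player can sometimes hold her opponent below $L_i$ by restricting her own replies in the first round. The next definition captures this.

**Definition 2 (Shield).** *Let $n=2$. A shield is a policy profile $\pi^\circ$ on a finite context set, together with compact convex sets $D_j\ni\pi_j^\circ$ for $j=1,2$. Its margin is*
$$\min_{i}\Big[u_i(\pi^\circ)-\sup_{\pi_i\in\Pi_i}\ \min_{\pi_j\in BR_j(\pi_i;D_j)}u_i(\pi_i,\pi_j)\Big],$$
*where $BR_j(\cdot\,;D_j)$ denotes best replies within $D_j$. Let $\mathcal W$ be the closure of the set of payoffs $u(\pi^\circ)$ of shields with nonnegative margin.*

**Theorem 2 (Limit Payoff Sets).** *Let $n=2$. Limits are in Hausdorff distance as $\min\{K,M\}\to\infty$.*

1. *$W(K,M)\subseteq\mathcal W$ for all $K,M\ge1$.*
2. *If $G$ is not a donation game and some shield has positive margin, then $W(K,M)\to\mathcal W$.*
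3. *If $G$ is not a donation game and some feasible payoff strictly exceeds $L^-$ in both coordinates, then*
$$W^1(K,M)\cap W^2(K,M)\ \to\ \{w\in\mathcal F: w\ge L^-\}.$$

*Proof Sketch.* The first-round announcements of a pure equilibrium form a shield for its outcome. Conversely, any shield with positive margin can replace the unrestricted policy sets in Theorem 1. With two players, one custodian is enough to build both escrows. See Appendix A.5. □

These constructions let an indifferent custodian break her tie against a deviator. For non-additive two-player games, that can be avoided. Call $u_j$ *additive* if it is a function of $s_1$ plus a function of $s_2$.

**Theorem 3 (Selection-Robust Deterrence).** *Let $n=2$, suppose $u_1$ or $u_2$ is not additive, and let $w\in\mathcal F$ satisfy $w_i>L_i$ for both players. For every $\varepsilon\in(0,1/2)$ there are $K=O(\log(1/\varepsilon))$, $M=O(\varepsilon^{-2})$ and a path of play with payoff within $\varepsilon$ of $w$ such that the following holds.*

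*Let $\chi$ select any Nash equilibrium of the restricted game at each off-path history. Then it is an equilibrium to follow the path and, off the path, to commit immediately to the profile selected by $\chi$. The implicit constants depend on $G$ and $w$.*

*Proof Sketch.* We link the last concession to a context that affects the custodian's preferences. Any retreat then makes punishment strictly optimal for the custodian. See Appendix A.6. □

## 4 Round Complexity in the Prisoner's Dilemma

Consider the symmetric Prisoner's Dilemma with payoffs $T>R>P>S$ and $2R>T+S$. It is additive, and then a donation game, exactly when $T+S=R+P$. Let $d^*(K,M)$ be the infimum, over all equilibria of $\Gamma(K,M)$, of the two players' average defection probability.

**Theorem 4 (One Coin and Logarithmically Many Rounds).** *If $T+S\ne R+P$, there are constants $c_1,c_2>0$ such that, for all large $K$,*
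$$d^*(K,2)\le e^{-c_1K}\qquad\text{and}\qquad d^*(K,M)\ge e^{-c_2K}\ \text{ for every }M .$$

So $\Theta(\log(1/\varepsilon))$ rounds are necessary and sufficient for defection rate $\varepsilon$. Public randomness beyond one fair coin does not change this order.

*Proof Sketch.* Player 1 treats heads and tails slightly differently. Player 2 caps a weighted defection rate, with weights that leave him indifferent along the cap. For the lower bound, the largest defection rate still permitted can shrink by at most a constant factor per round. See Appendix A.7. □

**Proposition 1 (Unraveling).** *For all $K$ and $M$:*

1. *In an $n$-player donation game, every equilibrium yields the unique Nash payoff vector of $G$.*
2. *In any Prisoner's Dilemma, if announcements must be products over contexts, every equilibrium ends in mutual defection. This applies in particular when $M=1$.*

The proof is in Appendix A.8.

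## 5 Examples and Scope

**Differentiated Bertrand.** Let prices lie in $\{0,0.1,\dots,1\}$, with profits $p_i(1-p_i+p_j/2)$. Against a commitment with mean $\bar p$, a best reply is within $0.05$ of $1/2+\bar p/4$. By concavity,
$$L_i\le\max_{\bar p}\ \bar p\left(\tfrac54-\tfrac78\bar p\right)+\tfrac1{40}=\tfrac{25}{56}+\tfrac1{40}<\tfrac12 .$$
Monopoly pricing gives each firm $1/2$. By Theorem 3, staged statements about a firm's own pricing policy sustain nearly monopoly profits in a market that opens only once.

**Social dilemmas.** Suppose each player has a strictly dominant action $s_i^D$, and $u_i(s_i^D,s_{-i})\ge u_i(s^D)$ for all $s_{-i}$. Then $L_i=u_i(s^D)$, and player $i$ can guarantee this amount. Assume (SA2) and that some feasible payoff is strictly better for everyone. By Theorem 1, $W(K,M)$ converges to the entire feasible and individually rational set.

**Chicken.** Conditional commitments remain stronger in some games. Example 1 of Nguyen et al. has, before normalization, payoff rows $(4,4),(1,5)$ and $(5,1),(0,0)$. If player 1 commits to Row 2 everywhere, player 2 maximizes his weight on Column 1. Against any shield with payoff near $(4,4)$, she therefore earns nearly $5$. Hence $(4,4)\notin\mathcal W$, although it is feasible and individually rational.

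**Limits.** These are existence results: committing at once to a Nash equilibrium of $G$ is always an equilibrium too. The escrows require exact knowledge of payoffs and exact verification of announcements. On the equilibrium path, an indifferent custodian must favor her beneficiary, as a follower does in a strong Stackelberg equilibrium.

## 6 Conclusion

The equivalence of mutual transparency and simultaneous play does not survive partial, staged disclosure of context-dependent policies. In generic games, unconditional statements support approximately every feasible payoff strictly above the leader values, in exact equilibrium and logarithmically many rounds. Three questions remain open: the exact limit set for three or more players, strictly alternating announcements, and announcements verified only from samples.

## A Full Proofs

All policy sets below are nonempty, compact and convex. On any subset of contexts, $U_i$ denotes the total payoff over that subset.

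### A.1 Threat Values and Safe Paths

For $\eta\ge0$, define
$$V_i^\eta(C_i,D_{-i})=\max\Big\{U_i(\pi):\ \pi_i\in C_i,\ \ \pi_j\in\arg\max_{D_j}\,(U_j-\eta U_i)(\cdot,\pi_{-j})\ \ \forall j\ne i\Big\}.$$
The constraint set is compact, and it is nonempty by Kakutani's theorem. Put $V_i^+=V_i^0$ and $V_i^-=\limsup_{\eta\downarrow0}V_i^\eta$.

**Lemma 1.**

1. *$V_i^-\le V_i^+$, and both are monotone in $C_i$. If all sets are products over a partition of the contexts, each value is at most the sum of its values on the parts. On $q$ contexts, $V_i^+(\Pi_i,\Pi_{-i})=qL_i$.*
2. *Let $C_i'\subseteq C_i$. Every element of $NE(C_i',D_{-i})$ has $U_i\le V_i^+(C_i,D_{-i})$, and some element has $U_i\le V_i^-(C_i,D_{-i})$.*
3. *If $n=2$, then $V_i^-(C_i,D_j)=\sup_{\pi_i\in C_i}\min_{\pi_j\in BR_j(\pi_i;D_j)}U_i(\pi)$.*

*Proof.* (1) As $\eta\downarrow0$, limit points of profiles admissible for $V^\eta_i$ are admissible for $V^0_i$. Monotonicity is immediate. For product sets, the objective and the constraints separate, so $V_i^\eta$ is additive for every $\eta$.

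(2) Nash equilibria are admissible for $V_i^0$. For the second claim, take an equilibrium $\pi^\eta$ on $(C_i',D_{-i})$ with payoff $U_i$ for $i$ and payoffs $U_j-\eta U_i$ for $j\ne i$. It satisfies $U_i(\pi^\eta)\le V_i^\eta$. Any limit point as $\eta\downarrow0$ lies in $NE(C_i',D_{-i})$.

(3) Fix $\pi_i$. Let $y^\eta$ maximize $U_j-\eta U_i$ on $D_j$, and let $y$ maximize $U_j$ there. Then
$$\eta\,[U_i(\pi_i,y^\eta)-U_i(\pi_i,y)]\le U_j(\pi_i,y^\eta)-U_j(\pi_i,y)\le0,$$
which gives "$\le$". Limit points of $y^\eta$ are best replies, which gives "$\ge$". □

Fix $V\in\{V^-,V^+\}$. A *safe path from $C^0$* consists of nested profiles $C^0\supseteq C^1\supseteq\dots\supseteq C^K$ and an outcome $\pi^*\in NE(C^K)$ such that
$$V_i(C_i^{k-1},C_{-i}^k)\le U_i(\pi^*)\qquad\text{for all } i \text{ and } 1\le k\le K. \tag{2}$$
By Lemma 1(1), repeating the last round preserves safety. So does taking products of equally long safe paths on disjoint sets of contexts.

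**Lemma 2.** *A safe path from $\Pi$ is the path of a pure equilibrium of $\Gamma(K,M)$. If $V=V^+$, any off-path selection $\chi$ as in Theorem 3 supports it. If also $V_i(\Pi_i,\Pi_{-i})\le U_i(\pi^*)$, then $\pi^*$ is a pure equilibrium outcome of $\Gamma^i(K,M)$.*

*Proof.* At each off-path history with current sets $C$, select $e\in NE(C)$. Each player $i$ announces $\{e_i\}$, or plays $e_i$ if no round remains. Directly after a first deviation by a single player $i$ in round $k$, choose $e$ with $U_i(e)\le V_i(C_i^{k-1},C^k_{-i})$. Lemma 1(2) provides such an $e$, and for $V^+$ every choice works.

The horizon is finite, so it suffices to check one-shot deviations. Off the path, a deviator faces opponents fixed at $e_{-i}$ and ends with a policy in $C_i$. She cannot gain, since $e\in NE(C)$. On the path, (2) deters deviations in announcements, and $\pi^*\in NE(C^K)$ deters deviations in the final choice.

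In $\Gamma^i$, let player $i$ first announce $\Pi_i$. The additional inequality is (2) for that round. □

### A.2 Escrows

Given a safe path from $Z^0$ with outcome $\zeta$, player $i$'s *deposit* is
$$U_i(\zeta)-V_i(Z_i^0,Z_{-i}^0).$$
Deposits are superadditive under products. An *escrow of strength $\delta\in(0,1]$* is a two-round safe path on $z$ contexts in which every deposit is at least $\delta z$.

**Lemma 3.** *Let $j$ be a custodian for $i$. On two contexts, there are fixed pure actions for the players other than $j$, and policies $\rho^+,\rho^-$ for $j$, such that*
$$U_j(\rho^+)=U_j(\rho^-),\qquad \delta_i:=U_i(\rho^+)-U_i(\rho^-)>0 .$$
*Give $j$ the segment $[\rho^-,\rho^+]$ and the others their singletons. The constant path with outcome $\rho^+$ is safe for $V^-$. All deposits are nonnegative, and player $i$'s is $\delta_i$.*

*Proof.* Consider the vectors of changes in $(u_j,u_i)$ caused by switching $j$'s pure action while the others' pure actions stay fixed. This set is closed under negation. Since $j$ is a custodian, it lies on no line $\{(t,\alpha t):t\in\mathbb R\}$.

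If it contains $(0,b)$ with $b>0$, let $\rho^+$ and $\rho^-$ differ by that switch in one context and agree in the other.

Otherwise it contains $(a,b)$ and $(a',b')$ with $a,a'>0$ and $b/a>b'/a'$. Use one context for each switch. In passing from $\rho^-$ to $\rho^+$, make the first switch with probability $a'/(a+a')$, and undo the second with probability $a/(a+a')$. Then $U_j$ is unchanged, and $U_i$ rises by $(a'b-ab')/(a+a')>0$.

In both cases $j$ is indifferent on the segment. So $\rho^+$ is a Nash equilibrium and $V_j^-=U_j(\rho^+)$. For $l\ne j$ and $\eta>0$, $V_l^\eta$ is the minimum of $U_l$ on the segment. The remaining claims follow. □

For two players, a *conflict for $i$* consists of pure actions $s_j,s_i^+,s_i^-$ with
$$u_i(s_i^-,s_j)>u_i(s_i^+,s_j),\qquad u_j(s_i^+,s_j)>u_j(s_i^-,s_j).$$

**Lemma 4.** *Let $n=2$ and $V\in\{V^-,V^+\}$. Suppose a one-round safe path $Y^0\supseteq Y^1$ gives $i$ a positive deposit and $j$ a nonnegative one. If there is a conflict for $i$, then an escrow exists.*

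*Proof.* Take enough copies that $i$'s deposit is at least $2$. Add one context in which $j$ is fixed at $s_j$. Writing $i$'s set on that context as the second factor, put
$$Z^0=Y^0\times[s_i^-,s_i^+],\qquad Z^1=Y^0\times\{s_i^+\},\qquad Z^2=Y^1\times\{s_i^+\}.$$

Player $i$ gains at most $1$ on the new context, so her deposit at $Z^0$ is at least $1$. Since $Z_j^1=Z_j^0$, the first round is safe for her. It is safe for $j$ because his deposit at $Y^0$ is nonnegative. The second round is safe by hypothesis.

Finally, $s_i^-$ is the unique maximizer of $u_i-\eta u_j$ on the segment for every $\eta\ge0$. Hence $j$'s deposit at $Z^0$ is positive. □

### A.3 Amplification

**Lemma 5.** *Fix $V\in\{V^-,V^+\}$ and an escrow of strength $\delta$ on $z$ contexts. Suppose that on $q$ contexts there are sets $D_i$, a profile $\pi^\circ\in D$ and $\gamma>0$ with*
$$V_i(\Pi_i,D_{-i})\le U_i(\pi^\circ)-\gamma q\qquad\text{for all }i. \tag{3}$$
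*Let $0<\varepsilon\le\gamma$, let $M\ge8(q+z)/(\varepsilon\delta)$, and let $K$ satisfy (1). Then there is a $K$-round safe path from $\Pi$ on $M$ contexts with payoff within $\varepsilon/2$ of $u(\pi^\circ)$.*

*Proof.* **Layout.** Note that (3) implies $\gamma\le1$. Divide the contexts into:

- $m=\lfloor\varepsilon M/(4z)\rfloor$ copies of the escrow;
- $B=\lfloor(M-mz)/q\rfloor$ blocks of size $q$;
- fewer than $q$ leftover contexts.

Let $E=M-Bq$ be the number of contexts outside the blocks, and let $c=\lfloor mz\delta/q\rfloor$. The bound on $M$ gives $mz\ge\varepsilon M/8$, and hence $mz\delta\ge q$. It follows that
$$E\le mz+q\le\frac{\varepsilon M}2,\qquad c\ge1,\qquad c\ge\frac{mz\delta}{2q}\ge\frac{\varepsilon\delta B}{16}.$$

**Schedule.** Let $b_0=0$ and $b_{s+1}=\lfloor(1+\gamma)b_s\rfloor+c$. Then $b_s\ge c(1+\gamma)^{s-1}$ for $s\ge1$. So $b_t\ge B$ for
$$t=1+\left\lceil\frac{\log(16/(\varepsilon\delta))}{\log(1+\gamma)}\right\rceil .$$
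Put $r_k=\min\{B,b_{t+1-k}\}$ for $1\le k\le t+1$. This sequence is nonincreasing, with $r_1=B$, $r_{t+1}=0$ and
$$r_{k-1}-r_k\le\gamma r_k+c. \tag{4}$$

In round $k\le t+1$, player $i$ announces the product of:

- $D_i$ on each of the first $r_k$ blocks, which we call open;
- $\{\pi_i^\circ\}$ on each other block;
- $Z_i^0$ on each copy of the escrow;
- one fixed action on the leftover contexts.

The next two rounds follow the escrow's path, and any further rounds repeat the last one. The outcome $\pi^*$ equals $\pi^\circ$ on blocks and $\zeta$ on escrows. It is a Nash equilibrium of the final restricted game. Its payoff is within $E/M\le\varepsilon/2$ of $u(\pi^\circ)$.

**Round 1.** By (3) and subadditivity, the left side of (2) is at most $B\,U_i(\pi^\circ)-\gamma Bq+E$. Since $\gamma Bq\ge\gamma M/2\ge E$, this is at most $B\,U_i(\pi^\circ)\le U_i(\pi^*)$.

**Rounds $2\le k\le t+1$.** We bound the excess of the left side of (2) over $U_i(\pi^*)$, part by part.

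- Blocks closed earlier, and leftover contexts, contribute $0$.
- Each block closing in this round contributes at most $q$.
- Each open block contributes at most $-\gamma q$.
- The escrows together contribute at most $-mz\delta$.

By (4), the total is at most $(r_{k-1}-r_k-\gamma r_k)q-mz\delta\le cq-mz\delta\le0$.

**Later rounds.** All sets outside the escrows are singletons, so (2) follows from the safety of the escrow. □

### A.4 Proof of Theorem 1

Apply Lemma 3 once for each player and take the product. This is an escrow for $V^-$ on $z=2n$ contexts, with strength $\delta=\min_i\delta_i/(2n)$.

By Carathéodory's theorem, $w$ is a mixture of at most $n+1$ pure payoff vectors. Round the weights to multiples of $1/q$, where $q=\lceil2(n+1)/\varepsilon\rceil$. This gives a profile $\pi^\circ$ on $q$ contexts with $\|u(\pi^\circ)-w\|_\infty\le\varepsilon/2$.

Then $u_i(\pi^\circ)\ge L_i+\gamma$, so Lemma 1(1) gives (3) with $D=\Pi$. Since $\varepsilon\le\gamma\le1/2$, we have $q+z\le5n/\varepsilon$. Lemmas 5 and 2 complete the proof. □

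### A.5 Proof of Theorem 2

**Lemma 6.** *Let $n=2$. Suppose $G$ is not a donation game and some shield has positive margin. Then:*

1. *If $u_j=\beta u_i+g(s_j)$, then $\beta<0$ and there is a conflict for $i$.*
2. *At least one player is a custodian for the other.*
3. *An escrow for $V^-$ exists.*

*Proof.* Let $(\pi^\circ,D)$ have positive margin.

(1) For $\pi_i\in BR_i(\pi_j^\circ;D_i)$,
$$U_j(\pi_i,\pi_j^\circ)-U_j(\pi^\circ)=\beta\,[U_i(\pi_i,\pi_j^\circ)-U_i(\pi^\circ)].$$
The bracket is nonnegative. Positive margin makes the left side negative for some such $\pi_i$. So $\beta<0$, and $u_i$ depends on $s_i$. Any pure switch that changes $u_i$ then gives a conflict for $i$.

(2) Otherwise $u_1=\alpha u_2+f(s_1)$ and $u_2=\beta u_1+g(s_2)$, with $\alpha,\beta<0$ by (1). If $\alpha\beta\ne1$, then
$$u_1=\frac{f+\alpha g}{1-\alpha\beta},\qquad u_2=\frac{g+\beta f}{1-\alpha\beta},$$
which is a donation game.

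If $\alpha\beta=1$, then $f+\alpha g\equiv0$, so $u_1=\alpha u_2+\text{const}$. Take $\pi\in NE(D)$. Every best reply to $\pi_i$ within $D_j$ gives player $i$ exactly $u_i(\pi)$. Positive margin then requires $u_i(\pi^\circ)>u_i(\pi)$ for both players, which contradicts $\alpha<0$.

(3) If each player is a custodian for the other, use the escrow of Appendix A.4. Otherwise, by (2), some $j$ is a custodian for $i$ but not conversely. Part (1) gives a conflict for $i$, and Lemmas 3 and 4 give an escrow. □

**Part 1.** Let $\pi^\circ$ be a pure equilibrium outcome, and let $D$ be the first-round announcements. Suppose player $i$ instead announces $\{\pi_i\}$ in round 1. Player $j$ then faces a decision problem, so subgame perfection makes his final policy a best reply within $D_j$. No such deviation is profitable, so $(\pi^\circ,D)$ has nonnegative margin.

**Part 2.** Take the product of many copies of a shield with nonnegative margin and one shield with positive margin. By Lemma 1(1) and (3), the product has positive margin. Hence payoffs of positive-margin shields are dense in $\mathcal W$.

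Each positive-margin shield satisfies (3) for $V^-$. By Lemmas 6, 5 and 2, its payoff is approximated arbitrarily well in $W(K,M)$ for all large $K$ and $M$. Apply this to a finite net of the compact set $\mathcal W$, and combine with Part 1.

**Part 3.** In $\Gamma^i$, player $i$ can begin by committing to one mixed action in all contexts. Player $j$ then best responds in each context. So every equilibrium gives her at least $L_i^-$.

Conversely, by convexity and the hypothesis, payoffs $u(\pi^\circ)$ that strictly exceed $L^-$ are dense in $\{w\in\mathcal F:w\ge L^-\}$. On $q$ contexts, Lemma 1 gives $V_i^-(\Pi_i,\Pi_j)\le qL_i^-$. So each such $(\pi^\circ,\Pi)$ is a shield with positive margin.

For all large $K$ and $M$, Lemmas 6 and 5 give safe paths with payoffs arbitrarily close to $u(\pi^\circ)$, and hence above $L^-$. These paths satisfy the head-start condition of Lemma 2 for both players. A finite net again completes the proof. □

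### A.6 Proof of Theorem 3

It suffices to build an escrow for $V^+$. The choice of $\pi^\circ$ in Appendix A.4 satisfies (3) for $V^+$, so Lemmas 5 and 2 then give the theorem.

**Conflicts.** Since $w_j>L_j$, some pure profile $s$ has $u_j(s)>L_j$. Then $s_i$ is not a best reply to $s_j$, and any pure best reply gives $j$ at most $L_j$. This is a conflict for $i$. The same argument applies with the roles exchanged.

**A non-additive custodian.** The hypotheses of Lemma 6 hold: donation games are additive, and $(\pi^\circ,\Pi)$ has positive margin. Let $u_j$ be non-additive. If $j$ is not a custodian for $i$, then $u_i=\alpha u_j+f(s_i)$ with $\alpha<0$. In that case $u_i$ is non-additive, and $i$ is a custodian for $j$ by Lemma 6(2).

After renaming, $u_j$ is non-additive and $j$ is a custodian for $i$. Choose pure actions $x,x'$ of $i$ and $y,y'$ of $j$ such that
$$\varphi(x')<\varphi(x),\qquad\text{where }\varphi(\cdot)=u_j(\cdot,y)-u_j(\cdot,y').$$

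**Construction.** In a conflict for $i$, let the move from $s_i^+$ to $s_i^-$ give $i$ a gain $a>0$ and $j$ a loss $b>0$. Choose integers $m',m$ with $m'a\ge2$, $m'b\ge2$ and $m\delta_i\ge m'+1$, where $\delta_i$ comes from Lemma 3.

Each player's set is a single segment, parametrized by $t\in[0,1]$ for $i$ and $r\in[0,1]$ for $j$:

| Contexts | Player $i$ | Player $j$ |
|---|---|---|
| $m$ pairs from Lemma 3 | fixed | $(1-r)\rho^++r\rho^-$ |
| $\omega_1$ | $(1-t)x+tx'$ | $(1-r)y+ry'$ |
| $\omega_2$ | $x$ | $(1-r)y'+ry$ |
| $m'$ conflict contexts | $(1-t)s_i^++ts_i^-$ | $s_j$ |

Let $Y^0$ be this profile of sets, let $Y^1$ fix $t=0$, and let $\zeta$ be the point $t=r=0$.

At $t=0$, the total payoffs on $\{\omega_1,\omega_2\}$ do not depend on $r$. On $\omega_1$, payoffs have slope at most $1$ in absolute value in $t$. Therefore
$$\frac{\partial U_i}{\partial t}\ge m'a-1>0,\qquad \frac{\partial U_j}{\partial r}=t\,(\varphi(x)-\varphi(x')),$$
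$$U_i-U_i(\zeta)\le t(m'+1)-rm\delta_i,\qquad U_j-U_j(\zeta)\le-t .$$

If $t>0$, then $j$'s only best reply is $r=1$. So $U_i\le U_i(\zeta)$ whenever $j$ best responds, including at $t=0$. Thus the round is safe for $i$, and her deposit is nonnegative.

At $t=0$, player $j$ is indifferent. So the round is safe for him, and $\zeta\in NE(Y^1)$. At $Y^0$, player $i$'s only best reply is $t=1$, so $j$'s deposit is at least $1$.

Lemma 4, with the roles exchanged and a conflict for $j$, gives the escrow. □

### A.7 Proof of Theorem 4

Identify mixed actions with defection probabilities. A player who uses $x$ against $y$ receives $R+x\,g(y)-hy$, where
$$g(y)=g_0+\kappa y,\qquad g_0=T-R,\qquad \kappa=R+P-T-S\ne0,\qquad h=R-S .$$
Let $\underline g$ and $\bar g$ be the minimum and maximum of $g$ on $[0,1]$. The assumptions give $0<\underline g\le\bar g<h\le1$ and $|\kappa|\le1$.

**Upper bound: the sets.** Fix $\lambda\in(\bar g/h,1)$ and a small $s>0$. Put
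$$\theta=1+\kappa s,\qquad x(\alpha)=(\alpha,\ \alpha+s\,g(\alpha)),\qquad e(y)=y_1+\theta y_2 .$$
Since $g(x_2(\alpha))=\theta g(\alpha)$, the total payoffs at $x=x(\alpha)$ are
$$U_1=2R+g_0(x_1+x_2)+g(\alpha)e(y)-(T-S)(y_1+y_2),$$
$$U_2=2R+g(\alpha)e(y)-h(x_1+x_2),$$
with $x_1+x_2=sg_0+(1+\theta)\alpha$.

The points $(s,0)$ and $(0,s/\theta)$ both have $e=s$. Let $y^+$ be the one with the smaller coordinate sum and $y^-$ the other. Against any $x(\alpha)$, replacing $y^+$ by $y^-$ costs player 1
$$\delta_s=(T-S)|\kappa|s^2/\theta>0 .$$
The target is $\pi^*=(x(0),y^+)$. For $\alpha,\beta\in[0,1-2s]$, let
$$X(\alpha)=\{x(\alpha'):0\le\alpha'\le\alpha\},\qquad Y(\beta)=\{y\in[0,1]^2:e(y)\le s+(1+\theta)\beta\}.$$

**Upper bound: threat values.** Against $x(\alpha')$, the policy $y^-+(\beta,\beta)$ is a best reply within $Y(\beta)$. It gives
$$U_1-U_1(\pi^*)=\alpha'\,[(1+\theta)g(\beta)+\kappa s]-\beta\,[2h-\kappa sg_0]-\delta_s .$$
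Against any $y\in Y(\beta)$, player 1's unique best reply within $X(\alpha)$ is $x(\alpha)$. It gives
$$U_2-U_2(\pi^*)\le\beta\,(1+\theta)g(\alpha)-\alpha\,[(1+\theta)h-\kappa s].$$
Put $A=2\bar g+2s$ and $H=2h-2s$. For small $s$ we have $A\le\lambda H$. By Lemma 1(3),
$$\begin{aligned}V_1^-(X(\alpha),Y(\beta))-U_1(\pi^*)&\le A\alpha-H\beta-\delta_s,\\ V_2^-(Y(\beta),X(\alpha))-U_2(\pi^*)&\le A\beta-H\alpha .\end{aligned} \tag{5}$$

**Upper bound: the path.** In round $k$, the players announce $X(\alpha_k)$ and $Y(\beta_k)$ with $\alpha_k=\beta_k=\lambda^{k-1}(1-2s)$. This continues until the first round $k_0$ with $A\alpha_{k_0}\le\delta_s$, so $k_0=O(\log(1/s))$. The next two rounds use $(\alpha,\beta)=(\alpha_{k_0},0)$ and then $(0,0)$.

By (5), every round after the first is safe. Also $\pi^*\in NE(X(0),Y(0))$, because $X(0)$ is a singleton and $y^+$ maximizes $e$ on $Y(0)$.

Each first-round set contains a policy with both coordinates at least $1-2s$. So any best reply within it has total cooperation probability at most $4s\bar g/\underline g$. A first-round deviator thus gets at most $2P+O(s)$. For small $s$ this is below $U_i(\pi^*)\ge2R-O(s)$.

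Lemma 2 now gives an equilibrium with defection probability at most $2s$ whenever $K\ge k_0+2$. This proves the upper bound.

**Lower bound.** Fix any $M$ and any equilibrium. Let $d(\pi_i)$ be a policy's average defection probability, and let $\mu_i^k=\max_{C_i^k}d$. Every policy profile satisfies
$$\underline g\,d(\pi_i)-h\,d(\pi_j)\le u_i(\pi)-R\le\bar g\,d(\pi_i).$$

Condition on a history before round $k$. Player $i$ can announce a singleton attaining $\mu_i^{k-1}$. This does not affect the distribution of $C_j^k$. Since the deviation is unprofitable,
$$\underline g\,\mu_i^{k-1}-h\,\mathbb E[\mu_j^k]\le\bar g\,\mathbb E[\mu_i^k].$$
Sum over both players and average over histories:
$$\mathbb E[\mu_1^k+\mu_2^k]\ge\frac{\underline g}{\bar g+h}\ \mathbb E[\mu_1^{k-1}+\mu_2^{k-1}].$$

In the final choice, player $i$ maximizes a weighted defection rate with weights in $[\underline g,\bar g]$. So $d(\pi_i)\ge(\underline g/\bar g)\,\mu_i^K$. Since $\mu_i^0=1$,
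$$d^*(K,M)\ge\frac{\underline g}{\bar g}\left(\frac{\underline g}{\bar g+h}\right)^{K}. \qquad\square$$

### A.8 Proof of Proposition 1

(1) Let $\Phi_i(C_i)=\max_{\pi_i\in C_i}\sum_\omega p_i(\pi_i(\omega))$. We show by backward induction that, in every equilibrium of a subgame with current sets $C$, each final policy attains $\Phi_i(C_i)$.

This is clear at the final choice. Suppose it holds after round $k$. Then announcing $C_i^k$ yields total payoff $\Phi_i(C_i^k)$ plus terms that player $i$ cannot affect. She therefore keeps $\Phi_i$ unchanged.

So every player maximizes $p_i$ in every context, exactly as in every Nash equilibrium of $G$.

(2) Replace $\Phi_i$ by the vector of largest permitted defection probabilities, one for each context. In a product set this vector is itself a permitted policy, and it is strictly dominant at the final choice. A player's payoff is strictly increasing in each coordinate of her own vector. By the same induction, no coordinate is ever lowered from $1$. □
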